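# Group Policy Gradient Finds Optimal Policies Exactly When No Bin Can Be Avoided

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Policy Gradient (GPG) trains without a critic by sorting states into bins and comparing parallel rollouts within each bin. Its gradient estimate is known to be consistent as the group grows, whatever the bins. We determine which bins allow it to learn. For tabular softmax policies in finite-horizon MDPs, with any fixed group size $N\ge2$ and any constant learning rate, GPG converges almost surely to the optimal value for every reward function **if and only if no policy can avoid a bin**. When a bin is avoidable, GPG still tries every action in every state infinitely often, but it can stop learning from these trials because they eventually arrive alone. On a chain of $T$ states it remains suboptimal forever, with probability at least $1-2/T$, for every group size up to a tower of exponentials of height $T-O(\log T)$. Changing only the baseline of lone trajectories restores convergence for every binning.

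## 1 Introduction

Policy gradient methods usually subtract a learned value function from the observed return. Group-based methods such as GRPO [14] subtract an average over parallel rollouts instead. Chen, Zhang, Zhong and Antonova [1] carried this idea to general Markov Decision Processes (MDPs). Their algorithm, Group Policy Gradient, has one main design choice: a *binning function* that decides which states share a baseline.

Chen et al. prove that the estimator is consistent as the group size tends to infinity, and they study the choice of bins experimentally as a trade-off between bias and variance. Training, however, keeps the group size fixed and lets the number of iterations grow. The policy then determines how many rollouts land in each bin, and hence which states can be improved. Consistency does not say whether this process reaches a good policy.

We settle the question for tabular softmax policies. The contributions are:

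- A necessary and sufficient condition on the bins for almost sure global convergence. It does not involve the group size, the learning rate or the initialization (Theorem 2).
- A description of what GPG learns when the condition fails (Theorem 3).
- An example in which no group size below a tower of exponentials prevents failure (Theorem 4).
- A small modification that converges for every binning, together with convergence guarantees for two-level advantages and for GRPO with binary outcomes (Prop 5).

## 2 Background

### 2.1 Notations and Conventions

The state space $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_T$ is finite and timestep-aware. The action set $\mathcal A$ is finite, with at least two elements. An episode starts at a random state of $\mathcal S_1$. An action in $\mathcal S_t$ yields a possibly random reward with $|r_t|\le r_{\max}$, and either leads to $\mathcal S_{t+1}$ or ends the episode. All episodes end by step $T$, and every state is reachable under some policy. The initial law and the transition probabilities form the *dynamics*.

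Returns $R_t=\sum_{u\ge t}r_u$ are undiscounted. The policy is $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, its expected return is $J(\theta)$, and $J^*,V^*,Q^*$ are the optimal values. At iteration $k$ we write:

- $\pi_k,V_k,Q_k$ for the policy and its value functions;
- $d_k(s)$ and $q_k(B)$ for the probabilities that one trajectory visits the state $s$ and the set of states $B$;
- $\mathbb E_k$ for expectation given the earlier iterations.

For $x\in\mathbb R^{\mathcal A}$ and $U\subseteq\mathcal A$, put $x(U)=\sum_{a\in U}x(a)$. Logarithms are natural.

### 2.2 Group Policy Gradient

A binning function $f$ partitions $\mathcal S$ into nonempty bins, and $f(s)$ is the bin containing $s$. A bin may contain states from different timesteps. Each iteration samples $N\ge2$ independent trajectories $\tau_1,\dots,\tau_N$ from $\pi_k$. The baseline $\hat b(B)$ is the mean, over the trajectories that visit $B$, of the return from their first visit to $B$. The advantages and the update are

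$$\hat A^n_t=R^n_t-\hat b(f(s^n_t)),\tag{1}$$

$$\theta_{k+1}(s,\cdot)=\theta_k(s,\cdot)+\frac\eta N\sum_{(n,t):\,s^n_t=s}\hat A^n_t\,\big(e_{a^n_t}-\pi_k(\cdot|s)\big),\tag{2}$$

where $e_a$ is a coordinate vector. This is one gradient step on the clipped PPO objective [13], which is the case analyzed in [1].

In the *multi-epoch* version, each group is used for $E$ passes. A pass splits the samples into minibatches in any way. Each minibatch adds $\eta/N$ times the summed gradients of its clipped PPO terms, with clipping parameter $\epsilon\in(0,1)$.

### 2.3 Global Convergence of Softmax Policy Gradient

Mei et al. [10] proved that the stochastic gradient bandit converges almost surely at any constant learning rate. Robertson et al. [12] removed their no-ties assumption and extended the result to REINFORCE in finite-horizon MDPs. These are the closest earlier results. The positive half of our criterion follows their outline: prove infinite exploration, show that drift dominates noise, and argue backwards in time. They do not treat binned baselines.

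Known failures of stochastic policy optimization come from aggressive updates that stop sampling the best action [2, 9]. That cannot happen to GPG, as Theorem 3(i) shows. Li et al. [8] used chain-like MDPs to prove that exact softmax policy gradient can need super-exponentially many iterations. The example in Theorem 4 is in that spirit, but it bounds the group size and allows infinitely many iterations.

### 2.4 Other Group-based RL Algorithms

GiGPO [4] adds a state-level group advantage to an episode-level one. Zhou et al. [17] analyze the GRPO gradient as a U-statistic, and Davis and Recht [3] show that normalizing binary rewards rescales the expected gradient. Groups whose rewards all agree give no update. This is studied in [11], and [15] classifies update rules by the numbers of successes and failures they need. In those analyses every group contains $N$ comparable rollouts. Here the number of comparable rollouts depends on the policy.

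## 3 Avoidable Bins

### 3.1 The Criterion

Call a bin **avoidable** if some deterministic policy visits it with probability zero.

This depends only on which transitions are possible, and one backward pass decides it. Mark a state outside $B$ if it has an action whose possible next states are all marked. Then $B$ is avoidable exactly when every initial state is marked.

The probability of visiting $B$ is minimized by a deterministic policy, by backward induction. So if no bin is avoidable, there is $q_{\min}>0$ such that every policy visits every bin with probability at least $q_{\min}$. The consistency proof of [1] asks only that the *current* policy visit every bin, which is automatic for softmax policies.

Two more terms are useful.

- A state $s$ is **paired** in an iteration if one trajectory visits $s$ and another visits $f(s)$.
- A state $s$ is **clean** if no reward can be received between the first entry into $f(s)$ and the arrival at $s$. All states are clean if each bin lies within one timestep, or if rewards are paid only at termination.

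**Prop 1.** *Fix $s$, and let $X_k=\theta_{k+1}(s,\cdot)-\theta_k(s,\cdot)$ and $G=2Tr_{\max}$. Let $q=q_k(f(s))$ and $w_k(s)=\mathbb E[M/(M+1)]$, where $M\sim\mathrm{Bin}(N-1,q)$. Then $q/2\le w_k(s)\le Nq$, and*

$$\mathbb E_kX_k(a)=\eta\,w_k(s)\,d_k(s)\,\pi_k(a|s)\big(Q_k(s,a)-V_k(s)\big).\tag{3}$$

*Moreover $X_k(\mathcal A)=0$, and for all $U\subseteq\mathcal A$,*

$$|X_k(U)|\le\eta G,\qquad \mathbb E_k|X_k(U)|\le2\eta G\,d_k(s)\,\pi_k(U|s)\,\pi_k(U^c|s).\tag{4}$$

*If $s$ is clean, then $X_k=0$ unless $s$ is paired, and (4) also holds with $2w_k(s)d_k(s)$ in place of $d_k(s)$.*

The mean update is therefore the true gradient multiplied, state by state, by $w_k(s)$. To see informally why this factor matters, suppose a bin lies behind an action that currently looks bad. The probability of that action decays roughly like $1/k$, so the bin is visited infinitely often. Two simultaneous visits have probability roughly $1/k^2$, so they occur only finitely often.

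### 3.2 Theoretical Guarantees

Complete proofs are in the appendices.

**Theorem 2.** *Fix the dynamics, a binning function and an initialization $\theta_0$.*

**(i)** *Suppose no bin is avoidable. Then for all bounded rewards, all $N\ge2$ and all $\eta>0$, almost surely*

$$V_k(s)\to V^*(s)\ \text{ for every } s,\qquad \sum_k\big(J^*-J(\theta_k)\big)^2<\infty.$$

**(ii)** *Suppose some bin is avoidable. Then there is a deterministic reward function with $J^*\ge1$ such that, for all $N\ge2$ and all $\eta>0$,*

$$\mathbb P\big(J(\theta_k)\le0\text{ for all }k\big)>0.$$

**(iii)** *Both statements hold for multi-epoch GPG whenever $\eta$ is below a positive threshold that depends on the MDP, $f$, $N$, $E$ and $\epsilon$.*

**Proof Sketch:** In (i), the factor $w_k(s)$ is bounded below, so the noise at each state is controlled by the drift. A lemma about a single state then gives exploration forwards in time and optimality backwards in time. In (ii), we hide a prize at the earliest state of an avoidable bin and penalize departures from a policy that avoids the bin. One supermartingale keeps the iterates near that policy and bounds the probability that the prize state is ever paired.

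The next result describes the limit when bins may be avoidable. Call a state **frozen** if it is paired only finitely often. The policy at a clean frozen state is eventually constant.

**Theorem 3.** *For any binning, bounded rewards, $\theta_0$, $N\ge2$ and $\eta>0$, the following hold almost surely under (2).*

**(i)** *Every state–action pair is sampled infinitely often.*

*Suppose also that all states are clean. Fix the policy at each frozen state to its final value, and let $V^\infty,Q^\infty$ be the optimal values subject to this restriction. Let $\Pi_\infty$ be the set of restricted policies that are greedy for $Q^\infty$ at all other states.*

**(ii)** *$V_k\to V^\infty$, and the distance from $\pi_k$ to $\Pi_\infty$ tends to zero.*

**(iii)** *If no policy in $\Pi_\infty$ avoids a given bin, then none of its states is frozen. If every policy in $\Pi_\infty$ avoids it, then all of its states are frozen.*

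When $\Pi_\infty$ is a single policy, GPG converges to it, and the frozen states are exactly the states in the bins it avoids. The limit resembles a self-confirming equilibrium [5]: it is optimal given off-path behavior that is never corrected.

One might expect a moderately large group to remove the problem. Consider the following *quitting chain*, with one state $s_t$ per timestep and two actions.

- *Quit* at $s_t$ ends the episode with reward $(T+1-t)/(2T)$.
- *Go* at $s_t$ leads to $s_{t+1}$ with reward $0$ if $t<T$, and ends the episode with reward $1$ if $t=T$.

Thus $J^*=1$. Give each state its own bin, which here is the same as binning by time. Define $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=e^{\operatorname{tow}(h)}$.

**Theorem 4.** *On the quitting chain, let $T\ge250$, $\theta_0=0$, $0<\eta\le1$ and*

$$2\le N\le\operatorname{tow}\big(\lfloor T-29\log T\rfloor\big).$$

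*Under (2), with probability at least $1-2/T$, we have $J(\theta_k)\le0.51$ for all $k$.*

**Proof Sketch:** Over the whole infinite run, the total amount of learning at $s_2$ is at most proportional to $N$. Each later state receives only the logarithm of what its predecessor received. The last states hardly move, so the prize never becomes attractive.

The cause of failure suggests a remedy.

**Prop 5.** *The conclusion of Theorem 2(i) holds for every binning, every $\theta_0$, every $N\ge2$ and every $\eta>0$ if (1) is replaced by any of the following.*

**(a)** *The GPG advantage, except that a trajectory alone in a bin uses baseline $0$ there.*

**(b)** *The two-level advantage $\big(R^n_1-\frac1N\sum_mR^m_1\big)+\omega\hat A^n_t$, for any $\omega\ge0$.*

**(c)** *The GRPO advantage $(R_1^n-\mathrm{mean})/\mathrm{std}$, taken as $0$ when $\mathrm{std}=0$, provided the only reward is terminal and lies in $\{0,1\}$.*

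**Remark:** Rule (a) agrees with GPG unless some bin is visited by exactly one trajectory. At a fixed policy, that event has probability tending to zero as $N\to\infty$. A large-group analysis therefore cannot distinguish the two algorithms, although only one of them always converges. Rule (b) is the two-level design of GiGPO [4], written with unnormalized first-visit baselines.

## 4 Comparison of Binning Functions

Call a binning *safe* if GPG converges almost surely to $J^*$ for every bounded reward function. Theorem 2 classifies the four families compared in [1].

1. **Universal binning** is always safe.
2. **Time-based binning** is safe exactly when every policy reaches step $T$ with positive probability. It is safe for episodes of fixed length, and unsafe if the agent can force early termination. Padding finished episodes with zero-reward states that count towards the bins makes it safe.
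3. **Spatial binning** is safe exactly when every policy can visit every reachable cell. With deterministic dynamics and a fixed start, every trajectory must cross every such cell.
4. **Spatial-time binning** is safe exactly when, at each time, every policy can visit every cell reachable at that time.

**Corollary:** *Fix the layers $\mathcal S_t$, with a single initial state. A binning is safe for all dynamics with episodes of length $T$ if and only if each bin contains an entire layer. It then has at most $T$ bins, and time-based binning is the only such binning with $T$ bins.*

A bin that contains a layer cannot be avoided. If $B$ contains no layer, let one action always lead to a state outside $B$, and let the others lead to a uniform state of the next layer. Then all states are reachable and $B$ is avoidable. The count follows because the layers are disjoint.

## 5 Conclusion

Whether GPG learns for every reward is decided by a combinatorial property of its bins. If no bin can be avoided, two rollouts per iteration suffice at any constant learning rate. If one can, no finite group gives the same guarantee. Giving lone trajectories a learning signal removes the restriction and keeps fine baselines wherever a comparison is available.

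The results concern finite MDPs, tabular softmax policies and plain gradient steps, and the convergence guarantees are asymptotic. The multi-epoch statement covers steps small enough that clipping stays inactive. Shared parameters, as in the neural policies used in [1], can change the policy at states that are never paired, and that case remains open.

## A Proof of Prop 1

Suppose $\tau_n$ visits $s$ at time $t$, and let $M$ be the number of other trajectories that visit $f(s)$. It has law $\mathrm{Bin}(N-1,q)$ and is independent of $\tau_n$. The first-visit return of $\tau_n$ is $R^n_t$ plus rewards received before time $t$. Hence

$$\hat A^n_t=\tfrac{M}{M+1}R^n_t+c,\tag{5}$$

where $c$ is determined by the other trajectories and the history of $\tau_n$ up to its arrival at $s$.

Given this information, $\mathbf 1\{a^n_t=a\}-\pi_k(a|s)$ has mean zero. Its product with $R^n_t$ has mean $\pi_k(a|s)(Q_k(s,a)-V_k(s))$. This proves (3). The bounds on $w_k(s)$ follow from

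$$\tfrac q2\le\tfrac12\mathbb P(M\ge1)\le w_k(s)\le\mathbb P(M\ge1)\le Nq.\tag{6}$$

The coordinates of each term in (2) sum to zero. The bounds (4) follow from $|\hat A^n_t|\le G$ and the identity $\mathbb E_{a\sim\pi}|\mathbf 1\{a\in U\}-\pi(U)|=2\pi(U)\pi(U^c)$.

If $s$ is clean and $M=0$, then $\hat A^n_t=0$. So the second bound in (4) gains the factor $\mathbb P(M\ge1)\le2w_k(s)$. $\square$

Since $q\ge d_k(s)$, we also have

$$d_k(s)^2\le2\,w_k(s)\,d_k(s).\tag{7}$$

## B Learning at a Single State

**Martingale Facts:** We use three standard results.

**(M1)** Let $\xi_k$ be uniformly bounded and known after iteration $k$. Almost surely, for every $\delta>0$,

$$\Big|\sum_{j<k}(\xi_j-\mathbb E_j\xi_j)\Big|\le\delta\sum_{j<k}\mathbb E_j|\xi_j|+O(1),$$

where $O(1)$ is a finite random quantity independent of $k$. This is the strong law for square-integrable martingales [16, §§12.13–12.15]. Applied to $|\xi_k|$, it shows that $\sum|\xi_k|$ and $\sum\mathbb E_k|\xi_k|$ are almost surely finite or infinite together.

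**(M2)** A bounded nonnegative adapted sequence $\phi_k$ converges almost surely on the event $\sum_k(\mathbb E_k\phi_{k+1}-\phi_k)_+<\infty$ [7].

**(M3)** A nonnegative supermartingale started at $y$ ever reaches the level $L>0$ with probability at most $y/L$ [6].

We apply (M1) and (M2) to countably many sequences at once. The sets and constants in the next lemma may therefore depend on the sample path.

**Lemma 6.** *Let $\theta_k\in\mathbb R^{\mathcal A}$ be adapted, with softmax $\pi_k$ and increments $X_k$ satisfying $X_k(\mathcal A)=0$. Let $v_k\in[0,C]$ and $Q_k\in[-C,C]^{\mathcal A}$ be known before iteration $k$, where $C$ is a constant. Suppose that for all $a$ and $U$,*

$$\mathbb E_kX_k(a)=v_k\pi_k(a)\big(Q_k(a)-\pi_k\cdot Q_k\big),$$

$$|X_k(U)|\le C,\qquad\mathbb E_k|X_k(U)|\le Cv_k\pi_k(U)\pi_k(U^c).$$

*Almost surely on the event $\sum v_k=\infty$, the following hold for every nonempty $U\subsetneq\mathcal A$.*

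**(i)** *$\sum_kv_k\pi_k(U)\pi_k(U^c)=\infty$.*

**(ii)** *Suppose there is $\Delta>0$ with $Q_k(a)\ge Q_k(b)+\Delta$ for all $a\in U$, $b\notin U$ and all large $k$. Then $\pi_k(U)\to1$ and $\sum_kv_k\pi_k(U^c)^2<\infty$.*

**Proof:** Shift the logits so that $\theta_k(\mathcal A)=0$, and put $m_k=v_k\pi_k(U)\pi_k(U^c)$. For every $W\subseteq\mathcal A$,

$$\mathbb E_kX_k(W)=v_k\sum_{a\in W}\sum_{b\notin W}\pi_k(a)\pi_k(b)\big(Q_k(a)-Q_k(b)\big).\tag{8}$$

**(i):** Suppose $\sum m_k<\infty$. By (M1), $\theta_k(U)=-\theta_k(U^c)$ is bounded in absolute value by some integer $L$. At all times, each of $U$ and $U^c$ then contains an action with logit at least $-L$. So whenever an action $c$ has $\theta_k(c)\le-L$,

$$\pi_k(c)\le\min\{\pi_k(U),\pi_k(U^c)\}\le2\pi_k(U)\pi_k(U^c),$$

and therefore $\mathbb E_k|X_k(c)|\le2Cm_k$.

By (M1), $\sum_k|X_k(c)|\mathbf 1\{\theta_k(c)\le-L\}<\infty$. A step that starts above $-L$ ends above $-L-C$. Hence every logit is bounded below. The logits sum to zero, so they are all bounded. But then $m_k$ is at least a fixed positive multiple of $v_k$, contradicting $\sum v_k=\infty$.

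**(ii):** Note that $\Delta\le2C$. There are three steps.

*Step 1: a summability estimate.* Let $S_k=\sum_{j<k}m_j$, which tends to infinity by (i). By (8), $\mathbb E_kX_k(U)\ge\Delta m_k$ for large $k$. Then (M1) gives $\theta_k(U)\ge\Delta S_k/2-O(1)$. Consequently

$$Z_k:=\sum_{a\in U}e^{\theta_k(a)}\ge e^{\theta_k(U)/|U|}\ge c\,e^{cS_k}$$

for some $c>0$. Thus $Z_k\to\infty$. Since $m_k$ is bounded, comparison with $\int_0^\infty e^{-cx}dx$ gives $\sum m_k/Z_k<\infty$.

If $\theta_k(b)\le L$, then $\pi_k(b)\le e^L\pi_k(U)/Z_k$. So for every $b\notin U$ and every $L$,

$$\sum_kv_k\,\pi_k(b)\,\pi_k(U^c)\,\mathbf 1\{\theta_k(b)\le L\}\le e^L\sum_k\frac{m_k}{Z_k}<\infty.\tag{9}$$

*Step 2: each logit outside $U$ has a limit in $[-\infty,\infty]$.* For $b\notin U$ and large $k$,

$$\mathbb E_kX_k(b)\le-\Delta v_k\pi_k(b)+4Cv_k\pi_k(b)\pi_k(U^c).$$

Take an integer $L$ and a rational $\lambda$ with $0<\lambda\le\min\{1/C,\Delta/C^2\}$. Put $\phi_k=\exp(\lambda\min\{\theta_k(b),L\})$.

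If $\theta_k(b)>L$, then $\phi_{k+1}\le\phi_k$. Otherwise, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives

$$\mathbb E_k\phi_{k+1}\le\phi_k\big(1+\lambda\mathbb E_kX_k(b)+\lambda^2C^2v_k\pi_k(b)\big)\le\phi_k+4e^{\lambda L}v_k\pi_k(b)\pi_k(U^c).$$

By (9) and (M2), $\phi_k$ converges. As $L$ is arbitrary, $\theta_k(b)$ has a limit in $[-\infty,\infty]$.

*Step 3: none of these limits is $+\infty$.* Let $W$ be the set of $b\notin U$ with $\theta_k(b)\to+\infty$, and let $W'=U^c\setminus W$. The logits in $W'$ are bounded above. By (8), for large $k$,

$$\mathbb E_kX_k(W)\le-\Delta v_k\pi_k(W)\pi_k(W^c)+4Cv_k\pi_k(W')\pi_k(U^c).$$

The last term is summable by (9). By (M1), the first term absorbs the noise, so $\theta_k(W)$ is bounded above. This forces $W=\emptyset$.

All logits outside $U$ are therefore at most some $L$. It follows that $\pi_k(U^c)\le|\mathcal A|e^L/Z_k\to0$. Summing (9) over $b\notin U$ proves the last claim. $\square$

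**Exploration:** For every binning, almost surely

$$\sum_kd_k(s)\,\pi_k(a|s)=\infty\quad\text{for all }s,a.\tag{10}$$

Indeed, Prop 1 lets us apply Lemma 6 at $s$ with $v_k=d_k(s)$ and action values $\eta w_k(s)Q_k(s,\cdot)$. Part (i) with $U=\{a\}$ gives (10) at any state with $\sum_kd_k(s)=\infty$. That condition holds in the first layer. It passes to the next layer because every state $s'$ there has a predecessor $(s,a)$ with $P(s'|s,a)>0$, and $d_k(s')\ge P(s'|s,a)\,d_k(s)\,\pi_k(a|s)$.

## C Proof of Theorem 2

### C.1 Part (i)

Here $w_k(s)\ge q_{\min}/2$. By Prop 1, Lemma 6 applies at each state with $v_k=w_k(s)d_k(s)$ and action values $\eta Q_k(s,\cdot)$. By (10), $\sum v_k=\infty$.

We argue backwards over the layers. If $V_k\to V^*$ on all later layers, then $Q_k(s,\cdot)\to Q^*(s,\cdot)$. Let $U_s$ be the set of maximizers of $Q^*(s,\cdot)$. Then

$$\pi_k(U_s|s)\to1,\qquad\sum_k\big(d_k(s)\,\pi_k(U_s^c|s)\big)^2<\infty.\tag{11}$$

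This is trivial if $U_s=\mathcal A$, and otherwise follows from Lemma 6(ii) and (7). Hence $V_k(s)\to V^*(s)$.

Finally, telescoping $V^*$ along a trajectory gives

$$J^*-J(\theta_k)=\sum_{s,a}d_k(s)\pi_k(a|s)\big(V^*(s)-Q^*(s,a)\big)\le G\sum_sd_k(s)\,\pi_k(U_s^c|s).$$

The right side is square-summable by (11). $\square$

### C.2 Part (ii)

**The rewards.** Let the deterministic policy $\bar\pi$ avoid the bin $B^\circ$. Let $\mathcal W$ be the set of states that $\bar\pi$ visits with positive probability, and let $\bar d>0$ be the least of these probabilities. A *deviation* is a pair $(s,b)$ with $s\in\mathcal W$ and $b\ne\bar\pi(s)$.

Choose $s^\circ\in B^\circ$ in the earliest possible layer, and any action $a^\circ$. Note that $s^\circ\notin\mathcal W$. Give every deviation reward $-1$, set

$$r(s^\circ,a)=L\big(\mathbf 1\{a=a^\circ\}-\pi_0(a^\circ|s^\circ)\big),$$

and let all other rewards be zero. Some policy reaches $s^\circ$ with probability $p>0$ and plays $a^\circ$ there. Its value is at least $pL(1-\pi_0(a^\circ|s^\circ))-T$. Fix $L$ so large that this is at least $1$.

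A *collision* is an iteration in which at least two trajectories visit $B^\circ$. The state $s^\circ$ is clean, so its policy is unchanged until the first collision. Until then, the mean reward at every state is at most zero. Hence

$$V_k\le0,\qquad J(\theta_k)\le0,\qquad Q_k(s,b)\le-1\ \text{ for every deviation}.\tag{12}$$

It suffices to show that, with positive probability, there is never a collision.

**The trap.** For a deviation, define the gap $D_k(s,b)=\theta_k(s,\bar\pi(s))-\theta_k(s,b)$. Put

$$u_k(s)=1-\pi_k(\bar\pi(s)|s),\qquad u_k=\sum_{s\in\mathcal W}u_k(s),\qquad u_*=\min\Big\{\frac1{2G},\frac{\bar d}2\Big\}.$$

Suppose that no collision has occurred and $u_k\le u_*$. A trajectory started in $\mathcal W$ deviates with probability at most $u_k$. If it does not deviate, it earns zero and avoids $B^\circ$. So for $s\in\mathcal W$,

$$q_k(B^\circ)\le u_k,\qquad V_k(s)\ge-\tfrac12,\qquad d_k(s)\ge\bar d/2.$$

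By (7), $w_k(s)d_k(s)\ge v_*:=\bar d^{\,2}/8$. By (3) and (12), the logit of each deviation $(s,b)$ has mean increment at most $-\eta v_*\pi_k(b|s)/2$. The increments at $s$ sum to zero. Together with (4), this shows that the increment $Y$ of any gap at $s$ satisfies

$$\mathbb E_kY\ge\tfrac12\eta v_*u_k(s),\qquad|Y|\le2\eta G,\qquad\mathbb E_k|Y|\le4\eta G\,u_k(s).$$

For a sufficiently small constant $\lambda\in(0,1]$, the inequality $e^z\le1+z+z^2$ now gives

$$\mathbb E_ke^{-\lambda Y}\le1-\kappa u_k(s),\qquad\kappa=\lambda\eta v_*/4.$$

Let $\Psi_k=\sum e^{-\lambda D_k(s,b)}$, summed over all deviations. If $\Psi_k\le u_*$, then all gaps are positive. In that case $\pi_k(b|s)\le e^{-D_k(s,b)}\le e^{-\lambda D_k(s,b)}$, and so $u_k\le u_*$. As long as $\Psi_k\le u_*$ and no collision has occurred, we obtain

$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\kappa\sum_{s\in\mathcal W}u_k(s)^2\le\Psi_k-\frac{\kappa}{|\mathcal W|}u_k^2.\tag{13}$$

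Start at a time $k_0$ with no earlier collision. Stop as soon as $\Psi$ exceeds $u_*$ or a collision has occurred. By (M3), $\Psi$ exceeds $u_*$ by that time with probability at most $\Psi_{k_0}/u_*$. By (13), the expected sum of $u_k^2$ before stopping is at most $|\mathcal W|\Psi_{k_0}/\kappa$. A collision in iteration $k$ has conditional probability at most $N^2u_k^2$. The probability of ever stopping is therefore at most

$$\Psi_{k_0}\Big(\frac1{u_*}+\frac{N^2|\mathcal W|}{\kappa}\Big).\tag{14}$$

This is less than one if all gaps at time $k_0$ are large enough.

**Entering the trap.** For each $s\in\mathcal W$, fix a possible trajectory of $\bar\pi$ through $s$. Let $\Gamma(s)$ be the group made of $N-1$ copies of it and one further trajectory. The further trajectory agrees with the copies up to $s$, takes an action $b\ne\bar\pi(s)$, and continues without playing $a^\circ$ at $s^\circ$. Its return is $-x$ for some $x\ge1$. The group $\Gamma(s)$ has positive probability under every softmax policy and contains no collision.

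At each state of the common prefix, including $s$, the baseline is $-x/N$. The copies have advantage $x/N$, and the last trajectory has advantage $-x(N-1)/N$. Before $s$ all trajectories take the same action, so their contributions cancel. At $s$ the update is

$$\eta x\,\frac{N-1}{N^2}\big(e_{\bar\pi(s)}-e_b\big).$$

Whatever the current parameters, $\Gamma(s)$ therefore has three effects:

- It raises every gap at $s$ by at least $\eta c$, where $c=(N-1)/N^2$.
- It leaves all other gaps in the same or earlier layers unchanged.
- It changes each gap in a later layer by at most $2\eta G$.

Take an integer $K\ge(2G|\mathcal W|+1)/c$. Form a block of groups in which $\Gamma(s)$ occurs $K^t$ times for each $s\in\mathcal W\cap\mathcal S_t$. The block raises each gap in layer $t$ by at least

$$\eta cK^t-2\eta G|\mathcal W|K^{t-1}\ge\eta.$$

Finitely many repetitions of the block make (14) less than one, with no collision. This finite sequence of groups has positive probability, which completes the proof. $\square$

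### C.3 Part (iii)

Let $\delta=2\eta EG$, and take $\eta$ so small that $e^{2\delta}<1+\epsilon$. Fix a state, with old policy $\pi$ and current policy $\pi'$. An unclipped sample with action $a$ contributes

$$\frac\eta N\,\hat A\,\frac{\pi'(a)}{\pi(a)}\,(e_a-\pi').$$

There are at most $NE$ such contributions. By induction over the minibatches, the logits move by at most $\delta$ and all probability ratios stay in $[e^{-2\delta},e^{2\delta}]$. Clipping is thus inactive.

The quantity $\mathbf 1\{a\in U\}-\pi'(U)$ equals $\pi'(U^c)$ or $-\pi'(U)$. Each contribution to $X_k(U)$ is therefore its counterpart in (2) multiplied by $1+O(\eta)$. So $X_k$ is $E$ times the update (2) plus an error $\xi$ with

$$\xi(\mathcal A)=0,\qquad|\xi(U)|=O(\eta^2),\qquad\mathbb E_k|\xi(U)|=O(\eta^2)\,d_k(s)\,\pi(U)\pi(U^c).$$

Hence (4) holds with a larger constant. Also (3) holds with $\eta E$ in place of $\eta$, and with $Q_k(s,a)$ replaced by

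$$Q'_k(s,a)=Q_k(s,a)+\frac{\mathbb E_k\xi(a)}{\eta E\,w_k(s)\,d_k(s)\,\pi(a)}=Q_k(s,a)+O\Big(\frac{\eta}{w_k(s)}\Big).$$

The $\pi$-average of $Q'_k(s,\cdot)$ is still $V_k(s)$, and the proof of (10) is unchanged.

In part (i), $w_k(s)\ge q_{\min}/2$. For small $\eta$, the perturbation is below a quarter of every nonzero gap $V^*(s)-Q^*(s,a)$. Lemma 6(ii) then applies as before.

In part (ii), $w_k(s)\ge\bar d/4$ on $\mathcal W$ inside the trap. For small $\eta$, every deviation has $Q'_k(s,b)-V_k(s)\le-1/4$, so (13) holds with other constants. A zero advantage still gives a zero update, so $s^\circ$ changes only in a collision. Finally, the block raises every gap by at least $E\eta-O(\eta^2)>0$. $\square$

## D Proof of Theorem 3

**(i):** This follows from (10) and (M1).

**(ii):** Put $v_k(s)=w_k(s)d_k(s)$. By (6), the conditional probability that $s$ is paired lies between $v_k(s)$ and $2Nv_k(s)$. By (M1), almost surely $s$ is frozen exactly when $\sum_kv_k(s)<\infty$. Since $s$ is clean, Prop 1 shows that Lemma 6 applies with this $v_k(s)$ and action values $\eta Q_k(s,\cdot)$.

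Suppose $V_k\to V^\infty$ on all later layers, so that $Q_k(s,\cdot)\to Q^\infty(s,\cdot)$. If $s$ is frozen, its policy is eventually constant. If not, Lemma 6(ii) and (7) give (11), with $U_s$ the set of maximizers of $Q^\infty(s,\cdot)$. In both cases $V_k(s)\to V^\infty(s)$. Backward induction proves the claim, including convergence to $\Pi_\infty$.

**(iii):** Suppose no policy in the compact set $\Pi_\infty$ avoids $B$. By (ii) and continuity, $\liminf_kq_k(B)>0$. Then (6) and (10) give $\sum_kv_k(s)=\infty$ for all $s\in B$.

Suppose instead that every policy in $\Pi_\infty$ avoids $B$. One of these policies is uniform on $U_s$ at each unfrozen state, and it has full support at each frozen state. So any path into $B$ must take an action outside $U_s$ at some unfrozen state $s$. Therefore

$$q_k(B)\le\sum_{s\text{ not frozen}}d_k(s)\,\pi_k(U_s^c|s),$$

which is square-summable by (11). For $s\in B$ we have $v_k(s)\le Nq_k(B)^2$, so $s$ is frozen. $\square$

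## E Proof of Theorem 4

Let $x_t=\theta(s_t,\text{quit})-\theta(s_t,\text{go})$, and let $g_t=1/(1+e^{x_t})$ be the probability of going. Then $d_t=g_1\cdots g_{t-1}$ is the probability of visiting $s_t$. We write $w_t$ for its weight from Prop 1, and show the iteration index only when needed.

Let $\sigma$ be the first $k$ at which some $x_t(k)<-1$. Before $\sigma$, all $g_t\le3/4$, so $J\le\frac12+(3/4)^T\le0.51$. We show that $\mathbb P(\sigma<\infty)\le2/T$. Set

$$h_t(k)=2\eta\,w_td_t\,g_t(1-g_t)\,\mathbf 1\{k<\sigma\},\qquad H_t(k)=\sum_{j<k}h_t(j),$$

$$\Delta=\frac1{2T},\qquad m=\lceil14\log T\rceil,\qquad\lambda=2\log T,\qquad\kappa=\frac\Delta{4\lambda}.$$

Note that $(3/4)^m\le T^{-4}$.

**Step 1: one update.** Let $k<\sigma$, and let $\bar r_t$ be the reward for quitting at $s_t$. Suppose $N_t\ge1$ trajectories reach $s_t$. Their advantages there sum to zero, so the increment of $x_t$ is

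$$z_t=\frac{2\eta}{NN_t}\sum_{i\text{ quits at }s_t}\ \sum_{j\text{ goes at }s_t}\big(\bar r_t-R^j_t\big).$$

If $N_t=0$, then $z_t=0$. In particular $|z_t|\le1$.

Given $N_t$, the double sum has $N_t(N_t-1)g_t(1-g_t)$ terms on average. Also $\mathbb E_k(N_t-1)_+=Nd_tw_t$. So the total coefficient of the terms has mean $h_t$. Given who goes, each return $R_t^j$ has the law of the return $R$ of one trajectory that goes at $s_t$. Therefore

$$\mathbb E_kz_t=h_t(\bar r_t-\mathbb ER),\qquad\mathbb E_k(z_t)_-\le h_t\,\mathbb E(R-\bar r_t)_+,\qquad\mathbb E_k|z_t|\le h_t.\tag{15}$$

**Step 2: early states learn to quit.** Let $t\le T-m$. Then $R=1$ with probability $p\le T^{-4}$, and otherwise $R\le\bar r_t-\Delta$. By (15),

$$\mathbb E_k(z_t)_+\ge h_t(\Delta-p),\qquad\mathbb E_k(z_t)_-\le h_tp.$$

Convexity gives $e^{-\lambda z}\le1-\frac12z_++T^2z_-$ for $|z|\le1$. Hence

$$\mathbb E_ke^{-\lambda z_t}\le1-\tfrac12h_t(\Delta-p)+T^2h_tp\le e^{-\Delta h_t/4}.$$

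So $\exp\big(-\lambda x_t(k\wedge\sigma)+\Delta H_t(k)/4\big)$ is a nonnegative supermartingale started at $1$. Apply (M3) at level $e^\lambda=T^2$ and take a union bound. On an event $\mathcal G$ of probability at least $1-1/T$,

$$x_t(k\wedge\sigma)>\kappa H_t(k)-1\quad\text{for all }k\text{ and all }t\le T-m.\tag{16}$$

On $\mathcal G$, none of these states triggers $\sigma$. Writing $y_t(k)=\kappa H_t(k)$, they also satisfy $g_t(k)\le e^{1-y_t(k)}$ for $k<\sigma$.

**Step 3: learning decays along the chain.** We have $w_{t+1}\le w_t$, $w_1\ge1/2$ and $w_2\le Ng_1$. Before $\sigma$ we also have $1-g_t\ge1/4$. Therefore

$$h_2\le8Ng_1h_1,\qquad h_{t+j}\le4\,g_{t+1}\cdots g_{t+j}\,h_t.\tag{17}$$

Work on $\mathcal G$, and note that the increments of $y_t$ are less than $\log2$. The first bound in (17) gives

$$y_2(\infty)\le8eN\sum_ke^{-y_1(k)}\big(y_1(k+1)-y_1(k)\big)\le16eN\le44N.$$

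For $t<T-m$, the second bound gives

$$e^{y_{t+1}(k+1)}-e^{y_{t+1}(k)}\le2e^{y_{t+1}(k)}\kappa h_{t+1}(k)\le8e\,\kappa h_t(k).$$

Summing over $k$, we get

$$y_{t+1}(\infty)\le\log\big(1+22\,y_t(\infty)\big).$$

If $y_t(\infty)\le44M$ with $M\ge e$, this yields $y_{t+1}(\infty)\le\log(969M)\le44\log M$. Each state thus removes one level of the tower.

Put $t_0=\lfloor T-29\log T\rfloor+2$, and note that $t_0\le T-2m$. The assumption on $N$ gives $y_{t_0}(\infty)\le44$, that is, $H_{t_0}(\infty)\le704\,T\log T$. Let $\bar H(k)=\sum_{t>T-m}H_t(k)$. By (17),

$$\bar H(\infty)\le4H_{t_0}(\infty)\sum_{j>m}(3/4)^j\le\frac{8448\log T}{T^3}\le\frac1T.\tag{18}$$

**Step 4: late states hardly move.** The quantity $\bar H(k+1)$ is known before iteration $k$. Define

$$\zeta=\sum_k\mathbf 1\{k<\sigma,\ \bar H(k+1)\le1/T\}\sum_{t>T-m}|z_t(k)|.$$

By (15), $\mathbb E\zeta\le1/T$, so $\mathbb P(\zeta>1)\le1/T$.

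On $\mathcal G$, (18) shows that $\zeta$ counts all movement of the last $m$ variables $x_t$ up to time $\sigma$. On $\mathcal G\cap\{\zeta\le1\}$, they therefore stay in $[-1,1]$ up to that time. Together with (16), this gives $\sigma=\infty$ with probability at least $1-2/T$. $\square$

## F Proof of Prop 5

The proofs of (10) and Theorem 2(i) use only (3), (4), the zero sum of the increments, and the fact that $w_k(s)$ lies between two positive constants. That fact also gives (7), up to a constant.

Each of the three advantages is bounded, so (4) holds with a suitable $G$. As in (5), each has the form $\gamma R^n_t+c$. Here $\gamma$ depends only on the other trajectories, and $c$ depends only on them and on the history before the action. So (3) holds with $w_k(s)=\mathbb E_k\gamma$, and it remains to bound $\gamma$.

**(a):** We have $\gamma=M/(M+1)$ if $M\ge1$ and $\gamma=1$ if $M=0$. So $\gamma\in[\frac12,1]$.

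**(b):** We have $\gamma=1-\frac1N+\omega\frac{M}{M+1}\in[\frac12,1+\omega]$.

**(c):** The return $R^n_t$ is the binary outcome, so any function of it is affine. Suppose $j$ of the other trajectories succeed, and let the standard deviation use divisor $N$. Then

$$\gamma=\sqrt{\frac{N-1-j}{j+1}}+\sqrt{\frac{j}{N-j}}.$$

This is positive for each of the finitely many values $j=0,\dots,N-1$. $\square$
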